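# Evolutionary Policy Iteration under Fixed and Adaptive Sampling Regimes: Exact Error Rates and a Constant-Memory Exponent of Minimax Order

Claude

*Autonomous unpublished manuscript*

**Abstract**

This article sharpens the convergence theorem of Hannah and Powell for Evolutionary Policy Iteration–Monte Carlo (EPI-MC), in their setting of $K$ actions and bounded noisy costs. Under nondegeneracy assumptions, and for the worst starting action, we find the exact logarithmic error rate of EPI-MC for regularly growing sampling schedules. A linear schedule is asymptotically optimal among deterministic schedules. Its error probability after $T$ cost evaluations is $\exp(-(\kappa+o(1))\sqrt T)$, with $\kappa$ explicit. We then pass this square-root barrier with an adaptive regime that scans an enumeration of the actions and stores only a constant number of actions and values. Without knowing $T$ or the cost gaps, it has error probability at most $6K^3\exp(-cT/(H\log K))$, where $H$ is a sum of inverse squared gaps and $c$ is universal. In the worst case over problems, unlimited memory improves this exponent by at most a constant factor.

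**Index Terms**

Evolutionary Policy Iteration, stochastic combinatorial optimization, large deviations, best-arm identification, bounded memory.

## I. INTRODUCTION

This article determines how quickly the EPI-MC algorithm of Hannah and Powell [1] can converge and gives an adaptive sampling regime with a faster asymptotic rate. EPI-MC adapts the Evolutionary Policy Iteration of Chang et al. [2] to noisy costs. Iteration $n$ compares an elite action with $k$ mutations, using $\xi_n$ samples of each. The main theorem of [1] says that the probability of a suboptimal elite tends to zero if $\xi_n$ grows like $n^\gamma$ with $\gamma>2$. It states no rate.

The problem is the following. An action $a\in\mathcal A=\{1,\dots,K\}$, $K\ge2$, and exogenous information $W$ produce a cost $R_a=R(x_1(a,W))$. Costs are bounded, as in [1], and we scale them to $[0,1]$. The aim is to attain

$$\mu^*=\min_{a\in\mathcal A}\mu_a,\qquad \mu_a=\mathbb E R_a .$$

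Let $\Delta_a=\mu_a-\mu^*$ be the gap of $a$. Write $\mathcal A^*$ for the set of optimal actions and $\mathcal A^-\neq\emptyset$ for its complement. Let $\Delta$ be the least positive gap, and put

$$H(\varepsilon)=\sum_{a\in\mathcal A}\max\{\Delta_a,\varepsilon\}^{-2},\qquad 0<\varepsilon\le 1 .$$

Effort is measured by the number $T$ of cost evaluations. We prove two results.

1. Theorem 1 treats EPI-MC itself, from its worst starting action and under the nondegeneracy assumptions (A1)–(A2) below. The schedules of [1] have error probability $\exp(-\Theta(T^{1/(1+\gamma)}))$. Linear schedules achieve $\exp(-\Theta(\sqrt T))$, and no deterministic schedule achieves a better order. We identify the best slope and the best constant that can be sustained as $T\to\infty$.
2. Theorem 2 treats a new adaptive regime, which needs only bounded costs and an enumeration of $\mathcal A$. With constant memory, its error probability is at most $6K^3\exp(-cT/(H(\Delta)\log K))$ at every $T$, and it converges almost surely.

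Convergence of noisy random search goes back at least to Devroye [3]. Homem-de-Mello [4] obtains almost sure convergence with schedules far slower than $n^2$, so we do not claim a weaker growth condition as new. Chia and Glynn [5] and Zhou and Spall [6] give rates for the optimality gap on continuous domains, the latter with linearly growing samples. Glynn and Juneja [7] apply large deviations to static sample allocations, where there is no search step.

The standard of comparison for Theorem 2 comes from best-arm identification. With a unique optimum, successive rejects [8] and sequential halving [9] attain an exponent of order at least $T/(H(\Delta)\log K)$, and [10] treats unknown budgets and arbitrary tolerances. Carpentier and Locatelli [11] show that the factor $\log K$ is unavoidable. These algorithms keep records on order $K$ actions, whereas small memory was one of the reasons for using EPI-MC in [1].

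The closest constant-memory method is that of Liau et al. [12], which bounds cumulative regret using order $\log(1/\Delta)$ scans of the actions. Streaming methods such as [13], [14] work at a prescribed confidence level. The general conversion from fixed confidence to fixed budget in [15] divides the exponent by a factor of order $\log T$, so its bound is not exponential in $T$. To our knowledge, the minimax fixed-budget exponent has not previously been attained with constant memory.

Section II describes the two algorithms, and Section III contains the theorems and proofs. Section IV evaluates the rates in an example. Section V discusses the limits of the results.

## II. EPI-MC AND EPI-AS

### A. EPI-MC

Fix $k\ge1$ and a deterministic schedule of positive integers $(\xi_n)$. Given the elite $\bar a^{n-1}=z$, iteration $n$ draws a population from a mutation law $Q(z,\cdot)$. The population consists of $z$ and $k$ other distinct actions. All members are evaluated on the same $\xi_n$ new independent copies of $W$. The member with the least sample mean becomes $\bar a^n$, with ties broken uniformly at random. Define

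$$T_n=(k+1)\sum_{m=1}^n\xi_m,\qquad P_n=\max_{z}\mathbb P\{\bar a^n\notin\mathcal A^*\mid \bar a^0=z\},\qquad E_n=-\log P_n .$$

Our analysis of EPI-MC uses two assumptions.

- **(A1)** There is $q>0$ such that $Q(z,S)\ge q$ for every $z$ and every set $S\ni z$ of size $k+1$.
- **(A2)** $|\mathcal A^-|\ge k+1$, and $\mathbb P\{R_b\le R_a\}>0$ for some $a\in\mathcal A^*$ and $b\in\mathcal A^-$.

(A1) holds whenever global mutations have positive probability. (A2) excludes the cases in which every population contains an optimal action or noise can never displace one.

### B. EPI-AS

Evolutionary Policy Iteration with Adaptive Sampling (EPI-AS) keeps elitism and mutation, and adds a scan of $\mathcal A$ in which poor actions are rejected after few samples. Rejecting against the best value of the previous scan is the idea of [12]. Spending comparable effort at each of $\log_2K$ precision levels follows [9], and doubling the budget is a standard device used in [10]. The new element is the rule that finds the rejection width $s$ at a cost that does not depend on the gaps.

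Let $J=\lfloor\log_2K\rfloor$ and $L=2^J$. EPI-AS runs Algorithm 1 in epochs with $B=L,2L,4L,\dots$. An epoch that reaches $160JB$ evaluations is interrupted and returns its current elite $z$. The reported action $\hat a_t$ is the output of the last epoch that ended within the first $t$ evaluations. It is arbitrary before the first epoch ends.

For a power of two $j$, each call $Y(a,j)$ returns the mean of $B/j$ new independent evaluations of $a$. If $j>B$, the call returns $0$ and uses no evaluations.

**Algorithm 1: One epoch of EPI-AS**

```
 1: call Y(a,L) for each a; v ← least value; z ← its action; s ← ∞
 2: for m = L, L/2, ..., 2 do                              (phase m)
 3:    u ← Probe(m);  s ← min{ s, max(u − v, 0)/√m }
 4:    w ← Y(z,m);  c ← 0
 5:    repeat m times: draw any mutation a of z;  y ← Y(a,m);
                       if y < w then (z,w) ← (a,y)
 6:    for a = 1, ..., K do
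 7:       for j = L, L/2, ..., m do
 8:          y ← Y(a,j);  c ← c + B/j
 9:          if y > v + s√j then reject a and exit the loop over j
10:       if a was not rejected and y < w then (z,w) ← (a,y)
11:       if c > 13B then (s,c) ← (s/2, 0)
12:    v ← w
13: return z
```

**Algorithm 2: Probe(m)**

```
1: r ← m;  u ← −∞
2: for a = 1, ..., K do
3:    y ← Y(a,2L²);  count the b > a with Y(b,2L²) < y
4:    if the count is less than r then                     (select a)
5:       r ← r − 1;  u ← max{ u, Y(a,m) }
6: return u
```

Probe estimates the $m$th smallest expected cost without storing a list. It lets $s$ fall through many scales at once, and line 11 of Algorithm 1 then makes the finer adjustments.

Apart from the simulator and the mutation operator, EPI-AS holds a fixed number of action labels, counters and running means. For 0–1 costs these occupy $O(\log(KT))$ bits, if $s^2$ is stored in place of $s$.

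Unlike EPI-MC, the algorithm requests actions by label. If only members of a mutated population may be evaluated, it can draw populations, without sampling costs, until the requested action appears. Under (A1) the wait is almost surely finite, and the number of evaluations is unchanged.

## III. CONVERGENCE

We treat fixed schedules first and adaptive sampling second. In each case three lemmas lead to the theorem.

### A. Fixed schedules

Assume (A1) and (A2). Two constants govern the error. The first measures how hard it is for noise to displace an optimal elite:

$$I=\min_{a\in\mathcal A^*,\,b\in\mathcal A^-}I_{ab},\qquad I_{ab}=\sup_{\theta\ge0}\Big\{-\log\mathbb E\, e^{-\theta(R_b-R_a)}\Big\}.$$

Let $\pi_{ab}(\xi)$ be the probability that, on $\xi$ common samples, the sample mean of $b$ is at most that of $a$. For $a\in\mathcal A^*$ and $b\in\mathcal A^-$, Chernoff's theorem [16] states that

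$$\pi_{ab}(\xi)\le e^{-I_{ab}\xi},\qquad \lim_{\xi\to\infty}\xi^{-1}\log\pi_{ab}(\xi)=-I_{ab}. \tag{1}$$

Each $I_{ab}$ is positive, and it is finite exactly when $\pi_{ab}(1)>0$. Hence $0<I<\infty$. Fix a pair $(a^\circ,b^\circ)$ attaining $I$ and write $\pi=\pi_{a^\circ b^\circ}$. Note that $\pi(\xi)\ge\pi(1)^\xi>0$.

The second constant measures how quickly the search leaves $\mathcal A^-$. Let $h_\xi(S,b)$ be the probability that $b$ wins in population $S$ with $\xi$ samples, and define the matrix

$$G_\xi(z,b)=\sum_SQ(z,S)\,h_\xi(S,b),\qquad z,b\in\mathcal A^- .$$

**Lemma 1.** *The limits $h=\lim_{\xi\to\infty} h_\xi$ and $G=\lim_{\xi\to\infty} G_\xi$ exist. The spectral radius $\rho$ of $G$ lies in $[q,1-q]$.*

*Proof:* By the law of large numbers, with probability tending to one the winner has the least expected cost in $S$. Group the members with least expected cost into classes whose costs are almost surely equal. The centered and scaled sample means of the classes converge in law to a Gaussian vector. Its pairwise differences have positive variance, so it almost surely has no ties. The probability that a given class wins therefore converges, and tie-breaking divides it equally within the class.

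Every $z\in\mathcal A^-$ belongs to a population inside $\mathcal A^-$ and to a population that meets $\mathcal A^*$. The row sums of the nonnegative matrix $G$ thus lie in $[q,1-q]$, and so does $\rho$. ∎

Set $\lambda=-\log\rho$. When the suboptimal means are distinct, $G$ is triangular in the order of the means. In that case $\rho$ is the largest probability that a suboptimal elite receives no better mutation.

**Lemma 2.** *There is $c_1>0$, independent of the schedule, such that for all $n\ge1$,*

$$P_n\ge qP_{n-1},\qquad P_n\ge c_1\pi(\xi_n). \tag{2}$$

*If $\xi_n\to\infty$, then*

$$\limsup_n E_n/\xi_n\le I,\qquad \limsup_n E_n/n\le\lambda. \tag{3}$$

*Proof:* A suboptimal elite draws a population inside $\mathcal A^-$ with probability at least $q$. This gives the first inequality in (2).

Let $\beta=\inf\{\pi_{za^\circ}(\xi):z\in\mathcal A^*,\ \xi\ge1\}$. Each of these probabilities is positive because $R_{a^\circ}-R_z$ has mean zero. For fixed $z$ they either all equal $1$ or tend to $1/2$, by the central limit theorem. Thus $\beta>0$.

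Put $U=\mathcal A^-\cup\{a^\circ\}$. From any elite $z$, one iteration leads into $U$ with probability at least $q\beta/2$. For $z\in U$, it suffices to draw a population inside $U$. For $z\notin U$, draw $z$, $a^\circ$ and $k-1$ suboptimal actions. Then $z$ loses with probability at least $\beta/2$.

From $U$, iteration $n$ leads into $\mathcal A^-$ with probability at least $q\pi(\xi_n)/2$. This is already known for a suboptimal elite. For the elite $a^\circ$, draw $b^\circ$ and $k-1$ other suboptimal actions. So (2) holds with $c_1=q^2\beta/4$ when $n\ge2$. It also holds when $n=1$, since $P_1\ge q$. The first part of (3) now follows from (1).

By the Perron–Frobenius theorem there is a vector $x\ge0$ with largest entry $1$ and $Gx=\rho x$. Since $Gx\ne0$, some $S$ and $b\in\mathcal A^-$ satisfy $h(S,b)x_b>0$. Given $\delta\in(0,1)$, choose $N$ so that $h_{\xi_N}(S,b)>0$ and $G_{\xi_n}\ge(1-\delta)G$ entrywise for all $n>N$.

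Start from $b$. With probability at least $c_2=q^Nh_{\xi_N}(S,b)$, the first $N$ populations all equal $S$ and $\bar a^N=b$. Hence, for $n>N$,

$$P_n\ge c_2\,(G_{\xi_{N+1}}\cdots G_{\xi_n}x)_b\ge c_2\,((1-\delta)\rho)^{n-N}x_b .$$

Letting $n\to\infty$ and then $\delta\to0$ completes the proof of (3). ∎

**Lemma 3.** *If $\xi_n\to\infty$ and $0<\lambda'<\lambda$, there is $C$ such that for all $n$,*

$$P_n\le C\Big(e^{-\lambda'n}+\sum_{m=1}^ne^{-I\xi_m-\lambda'(n-m)}\Big). \tag{4}$$

*Proof:* Since $\rho<e^{-\lambda'}$, some submultiplicative matrix norm satisfies $\|G\|<e^{-\lambda'}$. The same inequality holds for $G_{\xi_n}$ for all but finitely many $n$. By equivalence of norms, there is $C'$ such that the row sums of $G_{\xi_{m+1}}\cdots G_{\xi_n}$ are at most $C'e^{-\lambda'(n-m)}$ for all $0\le m\le n$.

Suppose $\bar a^n\in\mathcal A^-$. Either the elite was never optimal, or it left $\mathcal A^*$ in some iteration $m\le n$ and stayed in $\mathcal A^-$ through iteration $n$. By (1), leaving in iteration $m$ has probability at most $ke^{-I\xi_m}$. The Markov property and a sum over $m$ give (4). ∎

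These bounds combine into the first main result.

**Theorem 1.** *Let costs be bounded, assume (A1)–(A2), and put $\kappa=\sqrt{2\lambda I/(k+1)}$. For EPI-MC with a deterministic schedule:*

*(a) $P_n\to0$ if and only if $\xi_n\to\infty$.*

*(b) If $\xi_n\to\infty$ and $\xi_n\sim f(n)$, where $f(n)/n$ is positive and monotone, then*

$$-\log P_n\sim\min\{\lambda n,\ I\xi_n\}.$$

*(c) Every schedule satisfies*

$$\liminf_{n\to\infty}\frac{-\log P_n}{\sqrt{T_n}}\le\kappa .$$

*If $\xi_n\sim(\lambda/I)\,n$, the ratio converges to $\kappa$.*

*(d) There is $C$, independent of the schedule, such that $P_n\ge e^{-C\sqrt{T_n}}$ for all $n\ge1$.*

*Proof:* (a) If $\xi_n\to\infty$, the sum in (4) is the convolution of a null sequence with a summable sequence, so $P_n\to0$. Otherwise $\xi_n$ is bounded along a subsequence, and along it (2) keeps $P_n$ away from zero.

(b) The upper bound on $E_n$ is (3). For the lower bound, let $d_n=\min\{\lambda,If(n)/n\}$ and fix $\delta\in(0,1)$. The sequence $d_n$ is either nonincreasing or converges to a positive limit. In both cases there is $N$ such that $I\xi_m\ge(1-\delta)md_n$ whenever $N\le m\le n$. Hence

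$$I\xi_m\ge(1-\delta)md_n-\lambda N\qquad(1\le m\le n).$$

Apply (4) with $\lambda'=(1-\delta/2)\lambda\ge(1-\delta)d_n+\delta\lambda/2$. This gives

$$P_n\le Ce^{\lambda N}e^{-(1-\delta)nd_n}\sum_{i\ge0}e^{-\delta\lambda i/2}.$$

Since $nd_n\to\infty$ and $\delta$ is arbitrary, (b) follows.

(c) If $\xi_n\not\to\infty$, then $E_n$ is bounded along a subsequence and the lower limit is zero. Otherwise put $\sigma_n=(\xi_1+\dots+\xi_n)^{1/2}$, and suppose that $E_n\ge\alpha\sigma_n$ for some $\alpha>0$ and all large $n$. Take $I'>I$ and $\lambda'>\lambda$. By (3), for all large $n$,

$$\alpha\sigma_n\le I'\xi_n,\qquad \alpha\sigma_n\le\lambda'n .$$

The first inequality gives

$$\sigma_n-\sigma_{n-1}\ge\frac{\xi_n}{2\sigma_n}\ge\frac{\alpha}{2I'},$$

so $\liminf\sigma_n/n\ge\alpha/(2I')$. The second then gives $\alpha^2\le2\lambda'I'$. Hence $\alpha^2\le2\lambda I$, which is the stated bound because $T_n=(k+1)\sigma_n^2$.

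If $\xi_n\sim\lambda n/I$, then $E_n\sim\lambda n$ by (b), while $T_n\sim(k+1)\lambda n^2/(2I)$. The ratio therefore tends to $\kappa$.

(d) By (2), $P_n\ge q^n$ and $P_n\ge q^{n-m}c_1\pi(1)^{\xi_m}$ for $1\le m\le n$. So there is $C_1$, independent of the schedule, with $E_n\le C_1n$ and $E_n\le C_1(n-m+\xi_m)$. Let $r=\lceil\sigma_n\rceil$. If $n\le r$, then $E_n\le C_1r$. If $n>r$, one of the last $r$ iterations has $\xi_m\le\sigma_n^2/r\le r$, and so $E_n\le2C_1r$. Finally, $r\le2\sqrt{T_n}$. ∎

For $\xi_n\sim cn^\gamma$ with $c,\gamma>0$, part (b) shows that $E_n$ has order $T_n^{\min\{1,\gamma\}/(1+\gamma)}$. The power of $T_n$ is below $1/3$ throughout the range $\gamma>2$ of [1]. Part (d) shows that the square-root barrier remains even if the schedule is tuned to a known budget.

### B. Adaptive sampling

Assumptions (A1) and (A2) are no longer needed. Fix $\varepsilon\in(0,1]$ and write

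$$H=H(\varepsilon),\qquad \eta=\frac1{10\sqrt H},\qquad M=|\{a:\Delta_a<\varepsilon\}| .$$

Note that $H\ge K$ and $M\ge1$. Order the gaps as $\Delta_{(1)}\le\dots\le\Delta_{(K)}$. Call phase $m$ *early* if $m>M$ and *late* otherwise. From the definition of $H$,

$$10\eta\sqrt M\le\varepsilon, \tag{5}$$

and, for every early phase $m$,

$$\Delta_{(m)}\ge10\eta\sqrt m,\qquad H_m:=\sum_{i>m}\Delta_{(i)}^{-2}\le H. \tag{6}$$

Consider an epoch with $B\ge50H$, and for now let it run without interruption. Let $\mathcal E$ be the event that every call with $j\le B$ satisfies

$$|Y(a,j)-\mu_a|\le\eta\sqrt j .$$

**Lemma 4.** *Probe$(m)$ always selects exactly $m$ actions and uses at most $2B$ evaluations. On $\mathcal E$, its output satisfies*

$$\Delta_{(m)}-\eta\sqrt m\ \le\ u-\mu^*\ \le\ \Delta_{(m)}+3K^2\eta+\eta\sqrt m .$$

*Proof:* Nothing is selected when $r=0$, and $a$ is always selected when $r=K-a+1$. So exactly $m$ actions are selected, and estimating them costs $B$. The remaining $K(K+1)/2<2L^2$ calls cost at most $B$ in total.

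One of the selected actions has gap at least $\Delta_{(m)}$, which gives the lower bound. For the upper bound, we show that every selected action has gap at most $\Delta_{(m)}+3K^2\eta$.

If $2L^2>B$, then $\eta^2\ge1/(2B)>1/(4K^2)$. Thus $3K^2\eta>1$ and the claim is immediate.

Otherwise the calls in line 3 of Probe have error at most $\zeta=\sqrt2L\eta$. When $a$ is reached with $r\ge1$, let $\theta$ be the $r$th smallest of $\Delta_a,\dots,\Delta_K$. Initially $\theta=\Delta_{(m)}$. There are three cases.

- If $a$ is selected, then $\Delta_a\le\theta+2\zeta$, since otherwise $r$ later actions would be counted. At least $r-1$ later actions have gap at most $\theta$, so $\theta$ does not increase.
- If $a$ is not selected and $\Delta_a>\theta$, then $\theta$ is unchanged.
- If $a$ is not selected and $\Delta_a\le\theta$, then at least $r$ later actions were counted. Their gaps are at most $\theta+2\zeta$, so $\theta$ increases by at most $2\zeta$.

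Every selected gap is therefore at most $\Delta_{(m)}+2K\zeta\le\Delta_{(m)}+3K^2\eta$. ∎

From here on, line numbers refer to Algorithm 1. The next lemma shows that the rejection width never becomes too small during the early phases.

**Lemma 5.** *On $\mathcal E$, every early phase $m$ has the following properties.*

*(i) From the completion of line 3 to the end of the phase,*

$$5\eta\le s\le\Delta_{(m)}/\sqrt m+3K^2\eta .$$

*(ii) Whenever line 11 halves $s$, the value before halving satisfies $s^2H_m>1$.*

*(iii) At the end of the phase, $|w-\mu^*|\le\eta\sqrt m$ and $\Delta_z\le2\eta\sqrt m$.*

*Proof:* We use induction over the phases. The hypothesis is that phase $m$ starts with $s\ge5\eta$ and $|v-\mu^*|\le\eta\sqrt{2m}$. Line 1 ensures this for $m=L$.

Lemma 4, inequality (6) and $1+\sqrt2<2.5$ give

$$7.5\eta\le\frac{u-v}{\sqrt m}\le\frac{\Delta_{(m)}}{\sqrt m}+\frac{3K^2\eta}{\sqrt2}+2.5\eta\le\frac{\Delta_{(m)}}{\sqrt m}+3K^2\eta .$$

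So (i) holds just after line 3. Its upper bound persists because $s$ never increases.

Divide the scan in lines 6–11 into *blocks*, ending a block at each halving and at the end of the scan. The width $s$ is constant within a block. Consider a block with $s\ge5\eta$. Each call in line 8 has $j\ge m$, so

$$|Y(a,j)-v-\Delta_a|\le2.5\eta\sqrt j\le s\sqrt j/2 .$$

Hence no optimal action is rejected, and an action that passes the test at level $j$ has $\Delta_a\le1.5s\sqrt j$.

Let $j$ be the last level at which $a$ is tested. If $j=L$, the action costs $B/L$ evaluations. Otherwise it costs less than $2B/j$ and has passed level $2j$, so that $\Delta_a^2\le4.5s^2j$. In either case its cost is at most

$$B\Big(\frac1L+\min\Big\{\frac2m,\ \frac{9s^2}{\Delta_a^2}\Big\}\Big),$$

where $1/0=\infty$. Use the first term of the minimum for the $m$ best actions and the second for the others. Since $K<2L$, the whole block costs at most $B(4+9s^2H_m)$.

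A halving requires a cost above $13B$, and hence $s^2H_m>1$. By (6) this forces $s>10\eta$, so $s\ge5\eta$ still holds after the halving. Induction over the blocks proves (i) and (ii).

An optimal action reaches line 10 without rejection, so the final $w$ is at most $\mu^*+\eta\sqrt m$. Also $w\ge\mu_z-\eta\sqrt m$, because $w$ is the value of a call $Y(z,m)$. This proves (iii). Line 12 then establishes the hypothesis for phase $m/2$. ∎

**Lemma 6.** *On $\mathcal E$, line 1 and the early phases together use fewer than $160JB$ evaluations.*

*Proof:* We first count the halvings in the early phases. Associate with each halving the value of $s$ just before it. Each such value exceeds $10\eta$ and is at most half of the previous one. Since $K^2<2^{2J+2}$, at most $2J+2\le4J$ of these values lie in $(10\eta,6K^2\eta]$.

Call the other halvings *large*, and consider a large halving in phase $m$. Each phase $j\in\{m,2m,\dots,L\}$ is early and has already executed line 3. Lemma 5(i) and $s>6K^2\eta$ give $s\le2\Delta_{(j)}/\sqrt j$, that is,

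$$js^2/\Delta_{(j)}^2\le4 . \tag{7}$$

Grouping the ranks $i>m$ into the intervals $(j,2j]$ and using Lemma 5(ii), we obtain

$$1<s^2H_m\le\sum_{j\in\{m,2m,\dots,L\}}\frac{js^2}{\Delta_{(j)}^2}. \tag{8}$$

Sum (8) over all large halvings. For fixed $j$, the first term that appears is at most $4$ by (7), and each later term is at most a quarter of its predecessor. Each of the at most $J$ values of $j$ thus contributes at most $16/3$. There are therefore at most $16J/3$ large halvings, and fewer than $10J$ halvings in all.

A block that ends in a halving costs at most $13B+2B/m\le14B$. Each phase has at most one other block, which costs at most $13B$. Lines 3–5 cost at most $3.5B$ per phase, and line 1 costs less than $2B$. The total is less than

$$2B+16.5JB+140JB<160JB .\qquad∎$$

We can now prove the second main result.

**Theorem 2.** *Let costs lie in $[0,1]$. For every $\varepsilon\in(0,1]$ and every $T\ge1$, EPI-AS satisfies*

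$$\mathbb P\big\{\Delta_{\hat a_t}\ge\varepsilon\text{ for some }t\ge T\big\}\le6K^3\exp\Big(-\frac{T}{32000\,H(\varepsilon)\lfloor\log_2K\rfloor}\Big).$$

*With $\varepsilon=\Delta$, this bounds the probability of reporting a suboptimal action at any time from $T$ onward. In particular, almost surely $\hat a_t\in\mathcal A^*$ for all large $t$.*

*Proof:* Consider an epoch with $B\ge50H$. Since $J\le K/2$, its uninterrupted version makes at most

$$K+J\big(K(K+1)/2+2K+1+KJ\big)\le1.5K^3$$

calls to $Y$. Hoeffding's inequality [17] states that the mean of $n$ independent $[0,1]$-valued variables deviates from its expectation by more than $x$ with probability at most $2e^{-2nx^2}$. Applying it to each call, conditionally on the past, gives

$$\mathbb P(\mathcal E^c)\le3K^3e^{-B/(50H)} . \tag{9}$$

On $\mathcal E$, Lemma 6 shows that line 1 and all early phases finish before any interruption. At that point $\Delta_z\le2\eta\sqrt{2M}$. Indeed, if there is an early phase, the last one has $m\le2M$ and Lemma 5(iii) applies. If there is none, then $L\le M$ and line 1 gives $\Delta_z\le2\eta\sqrt L$.

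During a late phase $m$, the value $w$ never increases after line 4 and is always within $\eta\sqrt m$ of $\mu_z$. So $\Delta_z$ never exceeds its value at the start of the phase by more than $2\eta\sqrt m$, whatever the value of $s$. Wherever the epoch stops, its output therefore satisfies

$$\Delta_z\le2\eta\sqrt{2M}+2\eta\sqrt M\sum_{i\ge0}2^{-i/2}=(4+4\sqrt2)\,\eta\sqrt M<\varepsilon,$$

where the last step uses (5).

Now put $x=T/(32000JH)$. The theorem is trivial if $x<1$, so assume $x\ge1$. Let $B_0$ be the largest power of two with $320JB_0\le T$. Then $B_0>T/(640J)=50Hx\ge L$. The epochs with $B\le B_0$ use fewer than $320JB_0\le T$ evaluations. Hence every $\hat a_t$ with $t\ge T$ is the output of an epoch with $B=2^iB_0$ for some $i\ge0$. By (9), the probability in the theorem is at most

$$3K^3\sum_{i\ge0}e^{-2^ix}\le6K^3e^{-x}.$$

Taking $\varepsilon=\Delta$ and letting $T\to\infty$ gives almost sure convergence. ∎

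The factor $\log K$ cannot be reduced in order. This lower bound and its construction are due to Carpentier and Locatelli [11]. We include a short proof of the version that matches our definition of $H$.

**Proposition 1.** *Fix $K\ge2$ and $g>0$. Consider any algorithm, which may know $T$ and use unlimited memory. Suppose that on every problem with $K$ actions, 0–1 costs and a unique optimum it satisfies*

$$\liminf_{T\to\infty}-\frac1T\log\mathbb P\{\hat a_T\notin\mathcal A^*\}\ge\frac1{gH(\Delta)} .$$

*Then $g\ge\lfloor\log_2K\rfloor/64$.*

*Proof:* Let the costs be independent across actions, and put $d_i=i/(4K)$. In problem 1, $\mu_1=1/2$ and $\mu_i=1/2+d_i$ for $i\ge2$. Problem $i\ge2$ differs only in that $\mu_i=1/2-d_i$. In problem $i$ we have $\Delta=d_i$ and

$$d_i^2H(\Delta)\le2+i^2\sum_{l\ge2}(i+l)^{-2}\le2i .$$

The Kullback–Leibler divergence between the two laws of $R_i$ is $2d_i\log\frac{1+2d_i}{1-2d_i}\le16d_i^2$. Let $t_i$ be the expected number of evaluations of action $i$ in problem 1. The chain rule and the data processing inequality give

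$$16d_i^2\,t_i\ge\mathbb P_1\{\hat a_T=1\}\log\frac1{\mathbb P_i\{\hat a_T=1\}}-\log2 .$$

By hypothesis $\mathbb P_1\{\hat a_T=1\}\to1$, while reporting action 1 is an error in problem $i$. Hence $\liminf t_i/T\ge1/(32gi)$. Since $\sum_it_i\le T$, we obtain $32g\ge\sum_{i=2}^K1/i\ge J/2$. ∎

## IV. NUMERICAL RESULTS

The values in this section are computed from Theorem 1 and are not simulation output. Take $K=100$ actions with independent 0–1 costs. One action has mean $0.4$ and the others have mean $0.6$. Use $k=9$ uniform global mutations.

Every row of $G$ sums to $1-9/99$, so $\lambda=\log1.1\approx0.0953$. A suboptimal cost minus the optimal cost equals $1$, $0$ or $-1$ with probabilities $0.36$, $0.48$ and $0.16$. This gives $I=-\log0.96\approx0.0408$. Table I compares four schedules.

**Table I.** Asymptotic error rates of EPI-MC after $T$ evaluations.

| Schedule $\xi_n$ | Leading term of $-\log P_n$ |
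|---|---|
| $n^3$, as allowed in [1] | $0.0758\,T^{1/4}$ |
| $\lceil\sqrt n\rceil$ | $0.0217\,T^{1/3}$ |
| $n$ | $0.0183\,T^{1/2}$ |
| $\lceil\lambda n/I\rceil\approx2.33n$ | $0.0279\,T^{1/2}$ |

## V. DISCUSSION

EPI-MC can fail by never finding an optimal action, at exponential rate $\lambda n$, or by losing one to noise, at rate $I\xi_n$. The schedules of [1] spend most of their samples on the second risk after the first has become dominant. A linear schedule balances the two. Its best slope depends on the problem, but by Theorem 1(b) a slope that is wrong by a factor $r\ge1$ only divides $\kappa$ by $\sqrt r$.

EPI-AS makes the error exponentially small in the budget while keeping the small memory that motivates EPI-MC. Its guarantee has three limitations.

- The constant $32000$ has not been optimized, and in the example above the bound overtakes the rates of Table I only at very large budgets.
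- The algorithm scans all of $\mathcal A$, so the bound is informative only for budgets well above $K$.
- Optimality is meant in the worst-case sense of Proposition 1. With a unique optimum, the bounds of [8], [9] replace $H(\Delta)$ by $\max_{i\ge2}i/\Delta_{(i)}^2$, which on some problems is smaller by a factor of order $\log K$. We do not know whether that refinement is possible with constant memory.

## REFERENCES

[1] L. A. Hannah and W. B. Powell, "Evolutionary policy iteration under a sampling regime for stochastic combinatorial optimization," *IEEE Trans. Autom. Control*, vol. 55, 2010.

[2] H. S. Chang, H.-G. Lee, M. C. Fu, and S. I. Marcus, "Evolutionary policy iteration for solving Markov decision processes," *IEEE Trans. Autom. Control*, vol. 50, 2005.

[3] L. P. Devroye, "On the convergence of statistical search," *IEEE Trans. Syst., Man, Cybern.*, vol. SMC-6, 1976.

[4] T. Homem-de-Mello, "Variable-sample methods for stochastic optimization," *ACM Trans. Model. Comput. Simul.*, vol. 13, 2003.

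[5] Y. L. Chia and P. W. Glynn, "Limit theorems for simulation-based optimization via random search," *ACM Trans. Model. Comput. Simul.*, vol. 23, 2013.

[6] Z. Zhou and J. C. Spall, "Blind random search with noisy measurements: Almost sure convergence and convergence rates," arXiv:2610.33302, 2026.

[7] P. Glynn and S. Juneja, "A large deviations perspective on ordinal optimization," in *Proc. Winter Simulation Conf.*, 2004.

[8] J.-Y. Audibert, S. Bubeck, and R. Munos, "Best arm identification in multi-armed bandits," in *Proc. COLT*, 2010.

[9] Z. Karnin, T. Koren, and O. Somekh, "Almost optimal exploration in multi-armed bandits," in *Proc. ICML*, 2013.

[10] Y. Zhao, C. Stephens, C. Szepesvári, and K.-S. Jun, "Revisiting simple regret: Fast rates for returning a good arm," in *Proc. ICML*, 2023.

[11] A. Carpentier and A. Locatelli, "Tight (lower) bounds for the fixed budget best arm identification bandit problem," in *Proc. COLT*, 2016.

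[12] D. Liau, E. Price, Z. Song, and G. Yang, "Stochastic multi-armed bandits in constant space," in *Proc. AISTATS*, 2018.

[13] S. Assadi and C. Wang, "Exploration with limited memory: Streaming algorithms for coin tossing, noisy comparisons, and multi-armed bandits," in *Proc. STOC*, 2020.

[14] N. Karpov and C. Wang, "Nearly tight bounds for exploration in streaming multi-armed bandits with known optimality gap," arXiv:2502.01067, 2025.

[15] K. Balagopalan, Y. Li, Y. Zhao, T. Nguyen, A. Daitche, H. Nassif, and K.-S. Jun, "Fixed budget is no harder than fixed confidence in best-arm identification up to logarithmic factors," arXiv:2602.03972, 2026.

[16] H. Chernoff, "A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations," *Ann. Math. Statist.*, vol. 23, 1952.

[17] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, 1963.
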